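# A Local Asymptotic Minimax Theorem for Sparse High-Dimensional Parameters in Semiparametric Moment Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

We prove a Hájek–Le Cam theorem for a $k$-sparse parameter $\theta\in\mathbb R^p$, where $p$ may far exceed the sample size $n$ and the model contains an unknown nuisance function. The theorem covers smooth single-index conditional moment models with bounded data and well-conditioned sub-Gaussian features. For an arbitrary bounded loss on finitely many actions, the local minimax risk equals that of a Gaussian shift experiment with the efficient information matrix, up to a factor $1+o(1)$ in the sample size and an additive $o(1)$. On neighborhoods of radius $O(\sqrt{k\log p/n})$, this holds for tests when $k\log p=o(\sqrt n)$. It holds for problems with $e^{O(k\log p)}$ actions, such as estimation and support recovery, when $(k\log p)^3\log n=o(n)$. The lower bound can fail when $k\log p/\sqrt n\to\infty$.

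The bound is attained by a procedure based on Neyman-orthogonal residuals, given a pilot estimate at the Lasso rate and nuisance estimates with uniform error $o(n^{-1/4})$. The procedure does not need the information matrix, but it is not computationally efficient. The proof rests on two dimension-free comparison inequalities for statistical experiments. We apply the theorem to missing data, games of incomplete information and nonlinear treatment effects. When the information is isotropic, it gives exact constants for estimation and support recovery.

## 1 Introduction

Consider a parameter $\theta_0\in\mathbb R^p$ defined by the conditional moment restrictions

$$\mathbb E[M(w,\Lambda(z,g_0(z))'\theta_0,g_0(z))\mid z]=0,\qquad \mathbb E[v-g_0(z)\mid z]=0. \tag{1}$$

Here $z$ and $v$ are subvectors of the observation $w$, the functions $M$ and $\Lambda$ are known, and $g_0$ is unknown. We observe $n$ independent copies of $w$, and $\theta_0$ has at most $k$ non-zero coordinates.

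Chernozhukov, Nekipelov, Semenova and Syrgkanis [6] constructed a Neyman-orthogonal loss for (1). They showed that its $\ell_1$-regularized minimizer converges at the rate $\sqrt{k\log p/n}$, even when $g_0$ is estimated slowly. In fixed dimension, much more is known. The Hájek–Le Cam theorem [12, 19, 26] says that a regular semiparametric problem is locally as hard as observing one draw from $N(\theta,(n\mathcal I)^{-1})$, where $\mathcal I$ is the efficient information. This determines the best constants in estimation and the best power of tests, and it is what gives the word "efficient" its meaning.

Our goal is the corresponding theorem for the whole sparse vector. The classical proof fixes finitely many local alternatives and then lets $n$ grow. Here the relevant priors have about $(p/k)^k$ atoms, the alternatives are not contiguous, and the score can have more coordinates than there are observations. Moreover, $\mathcal I$ cannot in general be estimated in operator norm.

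**The Gaussian Benchmark.** A decision problem consists of a set $\Theta$ of $k$-sparse vectors, a finite action set $\mathcal A$, and a loss $L:\Theta\times\mathcal A\to[0,1]$. All three may depend on $n$. We write $K=\max\{1,\log|\mathcal A|\}$. For $J\succeq0$, let $\mathsf G(J)$ be the experiment of observing $Z\sim N(J\theta,J)$, and let

$$R(\Theta,J)=\inf_{\hat a}\sup_{\theta\in\Theta}\mathbb E_\theta L(\theta,\hat a(Z))$$

be its minimax risk over randomized rules. The loss need not be convex, continuous or symmetric.

**A Two-stage Procedure.** An auxiliary sample supplies a pilot estimate $\tilde\theta$, a standardized orthogonal residual $\hat Y(w)$ and a weighted feature vector $\hat X(z)$. By orthogonality, $\mathbb E[\hat Y\mid z]$ equals $\hat X'(\theta_0-\tilde\theta)$ up to second-order terms. The second stage uses this mean and a bound on the second moment.

**Algorithm 1** (Orthogonal Minimax Rule)

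*Input:* decision problem $(\Theta,\mathcal A,L)$, radius $r$, bound $H$, tolerance $\varepsilon$.

1. Compute $\tilde\theta,\hat X,\hat Y$ on $\lceil\varepsilon n\rceil$ observations. Index the remaining observations by $i=1,\dots,N$.
2. Round each $\hat Y(w_i)$ to a neighboring point $Y_i$ of the grid $\mathcal Y=\varepsilon\mathbb Z\cap[-H-1,H+1]$, independently and without bias.
3. Put $m_i(\theta)=\hat X(z_i)'(\theta-\tilde\theta)$ and
$$\hat\Theta=\Big\{\theta\in\Theta:\ \|\theta-\tilde\theta\|_2\le r,\ \ \max_i|m_i(\theta)|\le\frac{\varepsilon^2}{K},\ \ \sum_i m_i(\theta)^4\le\frac{\varepsilon^3}{K}\Big\}.$$
4. Find a randomized rule $\mathcal Y^N\to\mathcal A$ that minimizes the worst-case risk to within $\varepsilon$. The worst case is over $\theta\in\hat\Theta$ and over all product laws on $\mathcal Y^N$ with means $m_i(\theta)$ and second moments at most $1+\varepsilon$.

*Return:* the action $\hat a$ that this rule takes at $(Y_1,\dots,Y_N)$. If a step is infeasible, return any action.

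**Example 1** (Heterogeneous Treatment Effects). *The leading example of [6] is*

$$y=\tau\cdot u'\theta_0+f_0(u)+\epsilon,\qquad \tau=h_0(u)+\eta,\qquad \mathbb E[\epsilon\mid\tau,u]=\mathbb E[\eta\mid u]=0.$$

*Suppose the errors are homoskedastic and $\mathbb E[uu']=I_p$. Then $\mathcal I=\sigma^{-2}I_p$ with $\sigma=\sigma_\epsilon/\sigma_\eta$. Under the conditions of Corollaries 4 and 11, the smallest squared error that can be guaranteed with high probability near $\theta_0=0$ is $(2+o(1))\sigma^2k\log(p/k)/n$. The threshold coefficient size for finding all effect modifiers is $\sigma(\sqrt{2\log p}+\sqrt{2\log k})/\sqrt n$.*

**Outline of Main Result.** Under the growth and regularity conditions of Section 2, the local minimax risk $\mathfrak R_n$ of the semiparametric problem satisfies

$$R(\Theta,(1+\varepsilon)n\mathcal I)-\varepsilon\ \le\ \mathfrak R_n\ \le\ R(\Theta,(1-\varepsilon)n\mathcal I)+\varepsilon$$

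for each $\varepsilon\in(0,1)$ and all large $n$. Neither $\mathcal I$ nor its inverse is assumed sparse.

The proof replaces the Bayes value by a smooth convex function of the posterior. The gain in this function from one more observation is non-negative, and we compute it up to a small *relative* error. A relative error is absorbed by changing the sample size by a factor $1\pm\varepsilon$. As a result, no anti-concentration inequality is needed and the number of parameter values never enters.

The same function shows that a restricted convexity inequality between two information matrices implies an approximate ordering of their Gaussian experiments. In [6] such inequalities are used to prove rates. Here they remove the need to estimate $\mathcal I$.

**Applications.** Section 3 verifies our assumptions for the model (1). Section 4 treats missing data, games, and nonlinear effects of a scalar base treatment.

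**Literature Review.** Fixed-dimensional efficiency bounds for conditional moments go back to Chamberlain [3], and those for missing data to Robins, Rotnitzky and Zhao [22]. The efficient scores that we use are the classical ones. In high dimensions, Janková and van de Geer [14] prove efficiency bounds for scalar functionals of a sparse vector. For high-dimensional targets with nuisance functions, [6, 8, 17] obtain rates.

Exact constants for a whole sparse vector are known in Gaussian models, one loss at a time. See [7, 11, 24] for squared error and [1, 15] for variable selection. Theorems 1 and 2 carry results of this type from Gaussian shift experiments to semiparametric models. Asymptotic equivalence of non-Gaussian and Gaussian regression was proved by Grama and Nussbaum [10] for smooth regression functions and a known parametric response family. We know of no earlier minimax theorem that covers general losses, $p\gg n$ and an unknown nuisance function.

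Several ingredients come from elsewhere. Comparing experiments on problems with a bounded number of actions is treated by Torgersen [25]. Smooth maxima are central to the Gaussian approximations in [4, 5], and we swap observations one at a time as in Lindeberg's method [4]. Universality of mutual information across channels with equal Fisher information appears in [18]. Our one-step gain is a transform of Sibson's information radius [23], and the interpolation behind Theorem 7 is Kahane's [16].

## 2 Local Asymptotic Minimax Theory

All objects may depend on $n$, except for a constant $H\ge1$. Constants $C$ depend only on $H$ and on fixed dimensions, and may change from line to line. The true law is $P_0$, and its parameter $\theta_0$ is $k$-sparse. We take $\Theta$ and $L$ to be Borel and write

$$\Theta(r)=\{\theta\in\Theta:\|\theta-\theta_0\|_2\le r\},$$

which we assume to be non-empty.

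**Features.** In the models that we study, the efficient score is a product $X(z)\psi(w)$, where $X\in\mathbb R^p$, $\mathbb E[\psi\mid z]=0$ and $\mathbb E[\psi^2\mid z]=1$. Hence $\mathcal I=\mathbb E[XX']$.

**REGULARITY ASSUMPTION 1** (Features). *$\mathcal I\succeq I_p/H$, and $\|\nu'X\|_{\psi_2}\le H\|\nu\|_2$ for all $\nu\in\mathbb R^p$, where $\|\cdot\|_{\psi_2}$ is the sub-Gaussian norm.*

**ASSUMPTION 2** (Growth). *$p\ge2$, $\log p=o(n)$, and*

$$K^2r^2\log n+Kr^2(nr^2+k\log p)\to0.$$

Suppose $r\asymp\sqrt{k\log p/n}$. For a bounded number of actions, Assumption 2 says that $k\log p=o(\sqrt n)$. For $K=O(k\log p)$, it holds when $(k\log p)^3\log n=o(n)$. If $p$ is polynomial in $n$, this includes the range $k=o((n/\log p)^{1/4})$ of the applications in [6].

### 2.1 The Lower Bound

The next assumption says that the model contains a smooth submodel with score $X\psi$. The nuisance function may move along this submodel.

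**ASSUMPTION 3** (Least Favorable Submodel). *$|\psi|\le H$. For each $\theta=\theta_0+\nu\in\Theta(r)$ there is a law $P_\theta$ that satisfies the restrictions of the model with parameter $\theta$ and has the same $z$-marginal as $P_0$. Its density $q_\theta=dP_\theta/dP_0$ satisfies*

$$|q_\theta-1-(X'\nu)\psi|\le H\,(|X'\nu|+\|\nu\|_2)^2.$$

**Theorem 1** (Efficiency Bound). *Let Assumptions 1, 2 and 3 hold. For every $\varepsilon>0$ and all large $n$, every decision rule $\hat a$ based on $n$ observations satisfies*

$$\sup_{\theta\in\Theta(r)}\mathbb E_{P_\theta}L(\theta,\hat a)\ \ge\ R(\Theta(r),(1+\varepsilon)n\mathcal I)-\varepsilon.$$

*The rule may depend on $P_0$.*

### 2.2 Attaining the Bound

**ASSUMPTION 4** (Orthogonal Linearization). *For each fixed splitting fraction there is a sequence $\delta_n\to0$ such that the following hold with probability at least $1-\delta_n$. Expectations are conditional on the auxiliary sample.*

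1. *$\|\tilde\theta-\theta_0\|_2\le r$.*
2. *$\mathbb E[\hat Y\mid z]=\hat X(z)'(\theta_0-\tilde\theta)+b(z)$, where $n\,\mathbb E[b^2]\le\delta_n$.*
3. *$|\hat Y|\le H$ and $\sup_z|\mathbb E[\hat Y^2\mid z]-1|\le\delta_n$.*
4. *$\|\nu'\hat X\|_{\psi_2}\le H\|\nu\|_2$ for all $\nu$, and $\mathbb E[\hat X\hat X']\succeq(1-\delta_n)\mathcal I$.*

**Theorem 2** (Attainability). *Let Assumptions 2 and 4 hold, with $\theta_0\in\Theta$ and $\mathcal I\succeq I_p/H$. For every sufficiently small $\varepsilon>0$ and all large $n$, the output of Algorithm 1 satisfies*

$$\mathbb E_{P_0}L(\theta_0,\hat a)\ \le\ R(\Theta(2r),(1-C\varepsilon)n\mathcal I)+C\varepsilon.$$

Algorithm 1 is given neither $\theta_0$ nor $\mathcal I$. One procedure therefore meets the local bound at every law where its first stage is accurate. The theorem holds along arbitrary sequences of laws, so it is uniform over classes on which the assumptions are uniform. Combining the two theorems and rescaling $\varepsilon$ gives the following.

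**Corollary 3** (Local Asymptotic Minimax Theorem). *Let Assumptions 1, 2 and 3 hold at $P_0$, with $\Theta=\Theta(r)$. Let $\mathcal P$ be a class of laws in the model that contains $\{P_\theta:\theta\in\Theta\}$ and has parameters $\theta(P)\in\Theta$. Suppose Assumption 4 holds uniformly over $P\in\mathcal P$, with $\theta(P)$ as the true parameter and with the information matrix $\mathcal I$ of $P_0$. Then for every $\varepsilon\in(0,1)$ and all large $n$,*

$$R(\Theta,(1+\varepsilon)n\mathcal I)-\varepsilon\ \le\ \inf_{\hat a}\sup_{P\in\mathcal P}\mathbb E_PL(\theta(P),\hat a)\ \le\ R(\Theta,(1-\varepsilon)n\mathcal I)+\varepsilon.$$

### 2.3 Exact Constants and the Range of Validity

Fix $\sigma>0$ and put

$$\rho_n^2=\frac{2\sigma^2k\log(p/k)}{n},\qquad t_n=\frac{\sigma\big(\sqrt{2\log p}+\sqrt{2\log k}\big)}{\sqrt n}.$$

**Corollary 4** (Estimation and Support Recovery). *Let $p\ge n$ and $(k\log p)^3\log n=o(n)$, and let Assumption 1 hold.*

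1. *Suppose $\mathcal I\succeq\sigma^{-2}I_p$, $\|\theta_0\|_\infty\le H$, and Assumption 4 holds with $r=O(\sqrt{k\log p/n})$. For each $c>1$ there is an estimator with $P_0(\|\hat\theta-\theta_0\|_2\le c\rho_n)\to1$. There is also a selector that recovers the support with probability tending to one, provided the non-zero coordinates of $\theta_0$ are at least $ct_n$ in absolute value.*
2. *Suppose $\mathcal I\preceq\sigma^{-2}I_p$, $\theta_0=0$, and Assumption 3 holds for all $k$-sparse $\theta$ with $\|\theta\|_2^2\le8\sigma^2k\log p/n$. For each $c\in(0,1)$, every estimator has $\sup_\theta P_\theta(\|\hat\theta-\theta\|_2>c\rho_n)\to1$. Every selector has worst-case error probability tending to one over the vectors with $k$ non-zero coordinates equal to $ct_n$.*

For tests, the growth condition in Theorem 1 has the right order.

**Proposition 5** (Failure Beyond $k\log p\asymp\sqrt n$). *Let $p\ge\max\{n,k^3\}$, $\log p=o(n)$ and $k\log p/\sqrt n\to\infty$. There is a parametric model satisfying Assumptions 1 and 3 with $r^2=k\log p/(4n)$, and a problem with two actions, for which the minimax risk tends to $0$ while $R(\Theta(r),2n\mathcal I)\to1/2$.*

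The example uses the $n^{-1/4}$ detection rate found by Ingster, Tsybakov and Verzelen [13]. The threshold $k\log p\asymp\sqrt n$ also governs inference on a single coefficient under an unknown design [2]. For $K\asymp k\log p$, we do not know whether our cubic condition can be weakened to a quadratic one.

### 2.4 Two Comparison Inequalities for Experiments

Theorems 1 and 2 follow from two non-asymptotic inequalities that do not involve sparsity. Let $\pi$ be a prior on a finite set of states $\omega$, and let $L(\omega,a)\in[0,1]$ for $a\in\mathcal A$. Write $\mathrm{Bayes}(\mathsf E)$ for the Bayes risk of an experiment $\mathsf E$.

**Definition 1** (Regular Observation). *An observation is regular with signal $m(\omega)$ and size $\zeta(\omega)\ge|m(\omega)|$ if its laws have densities $q_\omega$ with respect to a probability measure $Q$ such that*

$$|\log q_\omega|\le\zeta(\omega)B,\qquad |q_\omega-1-m(\omega)\psi|\le\zeta(\omega)^2e^B.$$

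*Here $\psi$ and $B$ are functions with $|\psi|\le B$, $\int\psi^2dQ=1$ and $\int e^{3B}dQ\le H$.*

By Taylor's theorem, an $N(m(\omega),1)$ observation with $|m|\le1$ is regular with $\zeta=|m|$, $\psi(x)=x$, $B(x)=2|x|+1$ and an absolute constant $H$. Given signals $m_1,\dots,m_n$, let $\mathsf N(c)$ be the experiment with independent observations $N(\sqrt c\,m_i(\omega),1)$.

**Theorem 6** (Gaussian Comparison). *There are $\varepsilon_0,C>0$, depending only on $H$, such that the following holds for $\varepsilon\le\varepsilon_0$. Let $\mathsf E$ consist of $n$ observations that are independent given the state. Suppose that in every state*

$$|m_i|\le\zeta_i\le\varepsilon^2/K\quad\text{for all }i,\qquad\sum_i\zeta_i^4\le\varepsilon^3/K. \tag{2}$$

1. *If observation $i$ is regular with signal $m_i$ and size $\zeta_i$, then*
$$\mathrm{Bayes}(\mathsf E)\ge\mathrm{Bayes}(\mathsf N(1+C\varepsilon))-C\varepsilon.$$
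2. *If observation $i$ lies in $[-H,H]$, has mean $m_i(\omega)$ and has second moment at most $1+\varepsilon$, then*
$$\mathrm{Bayes}(\mathsf E)\le\mathrm{Bayes}(\mathsf N(1-C\varepsilon))+C\varepsilon.$$

In part 2, the shape of each law may depend on the state in any way.

**Theorem 7** (Restricted Convexity Orders Experiments). *Let each state carry a vector $\theta(\omega)$, and let these vectors have $\ell_1$-diameter at most $D_1$. Suppose $J_0,J_1\succeq0$ and $\kappa\ge0$ satisfy*

$$\nu'J_1\nu\ge\nu'J_0\nu-\kappa\|\nu\|_1^2\qquad\text{for all }\nu\in\mathbb R^p.$$

*Then, for $0<\varepsilon\le1/12$,*

$$\mathrm{Bayes}(\mathsf G(J_1))\le\mathrm{Bayes}(\mathsf G(J_0))+4\varepsilon+2K\kappa D_1^2/\varepsilon.$$

## 3 Sparse Conditional Moment Restrictions

We now return to (1). The moment $M(w,t,\gamma)$ is scalar, $v$ has fixed dimension, and the law of $w$ is otherwise unrestricted. Write $m(w,\theta,\gamma)=M(w,\Lambda(z,\gamma)'\theta,\gamma)$ and $\Lambda_0=\Lambda(z,g_0(z))$. With derivatives evaluated at the truth, define

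$$D(z)=\mathbb E[\partial_tM\mid z],\qquad h_0(z)=\mathbb E[\nabla_\gamma m\mid z],$$

$$\phi=m(w,\theta_0,g_0)+h_0'(v-g_0),\qquad \sigma^2(z)=\mathbb E[\phi^2\mid z].$$

The function $\phi$ is the orthogonal moment of [6, Lemma 10].

The next assumption is in force throughout Sections 3 and 4. We call an estimate from the auxiliary sample *accurate* if its sup-norm error is $o_P(n^{-1/4})$.

**REGULARITY ASSUMPTION 5** (Design and Pilot). *Assumption 2 holds. The base features satisfy $\|\Lambda_0\|_\infty\le H$, $\mathbb E[\Lambda_0\Lambda_0']\succeq I_p/H$, and $\|\nu'\Lambda_0\|_{\psi_2}\le H\|\nu\|_2$ for all $\nu$. The pilot $\tilde\theta$ is $k$-sparse, and $\|\tilde\theta-\theta_0\|_2\le r$ with probability tending to one.*

Under its own hypotheses, [6, Corollary 11] provides such a pilot with $r=O(\sqrt{k\log p/n})$. One keeps the $k$ largest coordinates of that estimator, which at most doubles the error. The pilot plays no role in the lower bounds.

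**Corollary 8** (Conditional Moment Models). *Suppose $v$ is bounded, and $|D|$ and $\sigma$ are bounded away from zero. In a neighborhood of fixed radius around the true $(t,\gamma)$, suppose that:*

1. *$M$ and its first two derivatives in $(t,\gamma)$ are bounded;*
2. *$\gamma\mapsto\Lambda(z,\gamma)$ is $H$-Lipschitz in $\ell_2$;*
3. *$\gamma\mapsto\Lambda(z,\gamma)'\theta_0$ has bounded first and second derivatives.*

*Then, after enlarging $H$, Assumptions 1 and 3 hold for large $n$ with $X=D\Lambda_0/\sigma$ and $\psi=-\phi/\sigma$. Thus*

$$\mathcal I=\mathbb E\Big[\frac{D(z)^2}{\sigma^2(z)}\Lambda_0\Lambda_0'\Big].$$

*If $\hat g,\hat h,\hat D$ are accurate and $\hat\sigma$ is uniformly consistent, then Assumption 4 holds with*

$$\hat X=\frac{\hat D\,\Lambda(z,\hat g)}{\hat\sigma},\qquad \hat Y=-\frac{m(w,\tilde\theta,\hat g)+\hat h'(v-\hat g)}{\hat\sigma}.$$

The product $-\hat X\hat Y$ is the gradient at $\tilde\theta$ of the orthogonal loss of [6], weighted by $\hat D/\hat\sigma^2$. In the sense of Corollary 3, the two factors of this gradient retain all the usable information about $\theta_0$.

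## 4 Applications

Each corollary below verifies Assumptions 1, 3 and 4 for large $n$, so that Theorems 1 and 2 apply. Accuracy of the first stage is needed only for Assumption 4.

### 4.1 Moment Problems with Missing Data

Let $\mathbb E[\rho(y,x'\theta_0)\mid x]=0$. We observe $(u,d,dy)$, where the controls $u$ include $x$, and $d\in\{0,1\}$ is independent of $y$ given $u$. Take $z=\Lambda_0=x$. Put $\rho_0=\rho(y,x'\theta_0)$ and

$$e_0(u)=\mathbb E[d\mid u],\qquad \mu_0(u)=\mathbb E[\rho_0\mid u],\qquad D(x)=\mathbb E[\partial_t\rho(y,x'\theta_0)\mid x],$$

$$\sigma^2(x)=\mathbb E\big[\mu_0^2+\operatorname{Var}(\rho_0\mid u)/e_0\ \big|\ x\big].$$

**Corollary 9** (Missing Data). *Suppose $\rho$ and its first two derivatives in the index are bounded near $x'\theta_0$, and $e_0,|D|,\sigma$ are bounded away from zero. Let $\hat e,\hat\mu,\hat D$ be accurate and let $\hat\sigma$ be uniformly consistent. Then Assumptions 1, 3 and 4 hold with $\mathcal I=\mathbb E[D^2\sigma^{-2}xx']$.*

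### 4.2 Games of Incomplete Information

We use the one-player formulation of [6, Section 4.2]. The player's action $y$ and the opponent's action $v$ are binary and independent given $z$. The function $g_0(z)=\mathbb E[v\mid z]$ is unrestricted, and

$$\mathbb E[y\mid z]=\mathcal L(x'\alpha_0+\Delta_0g_0(z)),$$

where $\mathcal L$ is the logistic function. Here $\theta_0=(\alpha_0,\Delta_0)$, $\Lambda_0=(x,g_0)$, $D=\mathcal L'(\Lambda_0'\theta_0)$ and $h_0=\Delta_0D$.

**Corollary 10** (Games). *Suppose $\Delta_0$ and the index $\Lambda_0'\theta_0$ are bounded, and $\hat g,\hat h,\hat D$ are accurate. Then Assumptions 1, 3 and 4 hold with*

$$\mathcal I=\mathbb E\Big[\frac{D}{1+\Delta_0^2Dg_0(1-g_0)}\,\Lambda_0\Lambda_0'\Big].$$

With known beliefs, the information would be $\mathbb E[D\Lambda_0\Lambda_0']$. The denominator is therefore the price of estimating beliefs, which a comparison of rates does not reveal.

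### 4.3 Nonlinear Treatment Effects

Let $\tau$ be a scalar treatment, and let

$$\mathbb E[y\mid\tau,u]=G(t_0),\qquad t_0=\tau\Lambda_0(u)'\theta_0+f_0(u),$$

where the link $G$ and the features $\Lambda_0$ are known. Take $z=u$ and define

$$s^2=\operatorname{Var}(y\mid\tau,u),\qquad \varpi=\frac{G'(t_0)^2}{s^2},\qquad \bar\tau(u)=\frac{\mathbb E[\varpi\tau\mid u]}{\mathbb E[\varpi\mid u]},$$

$$\iota(u)=\mathbb E[\varpi(\tau-\bar\tau)^2\mid u],\qquad A(\tau,u)=\frac{(\tau-\bar\tau)G'(t_0)}{s^2\sqrt\iota}.$$

**Corollary 11** (Treatment Effects). *Suppose $y,\tau,t_0$ are bounded, $G$ is a fixed twice continuously differentiable function with $G'>0$, and $s^2$ and $\operatorname{Var}(\tau\mid u)$ are bounded away from zero. Let $\hat f,\hat A,\hat\iota$ be accurate. Then Assumptions 1, 3 and 4 hold with $\mathcal I=\mathbb E[\iota\,\Lambda_0\Lambda_0']$.*

## A Omitted Proofs for Section 2

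We use the minimax theorem in the following form [9, 19]. For a dominated family, a finite action set and a bounded loss, the minimax risk over randomized rules equals the supremum of the Bayes risks of finitely supported priors.

### A.1 A Convex Potential

Fix $\varepsilon\le1/12$ and put $\beta=K/\varepsilon$. Let $U_a(\omega)=2-L(\omega,a)\in[1,2]$. For a non-zero measure $\mu$ on the states, write $\mu(f)=\sum_\omega\mu_\omega f(\omega)$ and define

$$W(\mu)=\Big(\sum_{a\in\mathcal A}\mu(U_a)^\beta\Big)^{1/\beta}.$$

Let $\mathrm{Val}(\mathsf E)$ be the expectation of $W$ at the posterior. Since $\max_a\mu(U_a)\le W(\mu)\le e^\varepsilon\max_a\mu(U_a)$, we have $W\le4$ on probability measures, and

$$0\le\mathrm{Val}(\mathsf E)-\big(2-\mathrm{Bayes}(\mathsf E)\big)\le4\varepsilon. \tag{3}$$

Given $\mu$, define weights on actions and tilted averages by

$$\lambda_a=\frac{\mu(U_a)^\beta}{W(\mu)^\beta},\qquad \langle f\rangle_a=\frac{\mu(U_af)}{\mu(U_a)}.$$

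If $\mu$ is a probability measure and $f\ge0$, then $\langle f\rangle_a\le2\mu(f)$. Let $\mathbb E_\lambda$, $\operatorname{Var}_\lambda$ and $\|\cdot\|_\beta$ denote the mean, variance and $L^\beta$ norm under $a\sim\lambda$. For $f\ge0$, the definitions give

$$W(\mu f)=W(\mu)\,\|\langle f\rangle\|_\beta. \tag{4}$$

Append to $\mathsf E$ an observation $\mathsf F$ that is independent of $\mathsf E$ given the state and has densities $q_\omega$ with respect to $Q$. By (4) and the homogeneity of $W$,

$$\mathrm{Val}(\mathsf E\otimes\mathsf F)=\mathbb E\big[W(\mu)\Psi_{\mathsf F}(\mu)\big],\qquad \Psi_{\mathsf F}(\mu)=\int\|\langle q\rangle\|_\beta\,dQ, \tag{5}$$

where $\mu$ is the posterior after $\mathsf E$.

Finally, direct differentiation shows that for a positive vector $y$ and any vector $d$,

$$\frac{d^2}{ds^2}\|y+sd\|_\beta\Big|_{s=0}=(\beta-1)\|y\|_\beta\operatorname{Var}_{\lambda^y}(d/y),\qquad \lambda^y_a\propto\lambda_ay_a^\beta. \tag{6}$$

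**Lemma 12.** *If $e^{-\ell}\le x_a\le e^\ell$ for all $a$, then*

$$\|x\|_\beta-\mathbb E_\lambda x=\chi\,\frac{\beta-1}{2}\operatorname{Var}_\lambda(x)\quad\text{for some }\chi\in[e^{-6\beta\ell},e^{6\beta\ell}].$$

*Proof.* Let $\bar x=\mathbb E_\lambda x$, $d=x-\bar x$, $y=\bar x+sd$ and $F(s)=\|y\|_\beta$ for $s\in[0,1]$. Then $F(0)=\bar x$ and $F'(0)=0$. We bound the factors of $F''(s)$ in (6).

The norm $\|y\|_\beta$ lies in $[e^{-\ell},e^\ell]$. The ratios $\lambda^y_a/\lambda_a$ lie in $[e^{-2\beta\ell},e^{2\beta\ell}]$. Since a variance is a minimum of second moments, replacing $\lambda^y$ by $\lambda$ changes it by a factor in the same range.

The map $d\mapsto d/(\bar x+sd)$ has derivative $\bar x/y^2\in[e^{-3\ell},e^{3\ell}]$. A variance is also half the mean squared difference of two independent copies. So replacing $d/y$ by $d$ changes it by a factor in $[e^{-6\ell},e^{6\ell}]$.

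Hence $F''(s)$ is within a factor $e^{(2\beta+7)\ell}\le e^{6\beta\ell}$ of $(\beta-1)\operatorname{Var}_\lambda(x)$. Integrating twice proves the claim. □

In the next two lemmas, $\mu$ is a probability measure and $V=\operatorname{Var}_\lambda\langle m\rangle$.

**Lemma 13** (Gain from a Regular Observation). *If $\mathsf F$ is regular with signal $m$ and size $\zeta\le2\varepsilon/\beta$, then*

$$\Big|\Psi_{\mathsf F}(\mu)-1-\frac{\beta-1}{2}V\Big|\le C\varepsilon(\beta-1)V+\frac{C\beta}{\varepsilon}\mu(\zeta^4).$$

*Proof.* Write $\langle q\rangle_a=1+\langle m\rangle_a\psi+e_a$. By Jensen's inequality, $e_a^2\le2e^{2B}\mu(\zeta^4)$. The inequality $2|xy|\le\varepsilon x^2+y^2/\varepsilon$ then gives

$$\big|\operatorname{Var}_\lambda\langle q\rangle-V\psi^2\big|\le\varepsilon V\psi^2+\frac4\varepsilon e^{2B}\mu(\zeta^4).$$

Apply Lemma 12 pointwise with $\ell=2\varepsilon B/\beta$. It gives $|\log\chi|\le12\varepsilon B\le B$, so $\chi\le e^B$ and $|\chi-1|\le12\varepsilon Be^B$. Therefore

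$$\big|\chi\operatorname{Var}_\lambda\langle q\rangle-V\psi^2\big|\le\varepsilon V(12B+1)B^2e^B+\frac4\varepsilon e^{3B}\mu(\zeta^4).$$

Integrate against $Q$, using $\int\mathbb E_\lambda\langle q\rangle\,dQ=\int\psi^2dQ=1$ and $\int e^{3B}dQ\le H$. □

**Lemma 14** (Gain from Two Moments). *Let $\varepsilon\le1/(4H)$. Suppose $\mathsf F$ takes values in $[-H,H]$, has mean $m(\omega)$ with $|m|\le\varepsilon/\beta$, and has second moment at most $1+\varepsilon$. Then*

$$\Psi_{\mathsf F}(\mu)-1\ge(1-C\varepsilon)\frac{\beta-1}{2}V.$$

*Proof.* Put $d_a=\langle m\rangle_a-\mathbb E_\lambda\langle m\rangle$ and $s_a(y)=1+(\beta-1)d_ay$. Then $|s_a-1|\le2H\varepsilon\le1/2$ and $\mathbb E_\lambda s=1$.

Let $\beta^*=1+1/(\beta-1)\in(1,2]$ be the conjugate exponent. A second-order expansion of $s^{\beta^*}$ at $1$, followed by $(1+x)^{1/\beta^*}\le1+x/\beta^*$, yields

$$\|s(y)\|_{\beta^*}\le1+T(y),\qquad T(y)=\frac{(\beta-1)Vy^2}{2(1-2H\varepsilon)}.$$

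By Hölder's inequality,

$$\|\langle q\rangle\|_\beta\ \ge\ \frac{\mathbb E_\lambda[\langle q\rangle s]}{1+T}\ \ge\ \mathbb E_\lambda[\langle q\rangle s]-(1+2H\varepsilon)\,T\,\mathbb E_\lambda\langle q\rangle.$$

Each $\langle q\rangle_a$ is a probability density with mean $\langle m\rangle_a$ and second moment at most $1+\varepsilon$. Also $\mathbb E_\lambda[d\,\langle m\rangle]=V$. Integrating gives

$$\Psi_{\mathsf F}(\mu)\ge1+(\beta-1)V-\frac{(1+2H\varepsilon)(1+\varepsilon)}{1-2H\varepsilon}\cdot\frac{\beta-1}{2}V.\qquad\square$$

### A.2 Proof of Theorem 6

Let $\mathsf E_i$ be the $i$-th observation of $\mathsf E$, and let $\mathsf N_i$ be the $i$-th observation of $\mathsf N(c)$. By (2), $\zeta_i\le\varepsilon/\beta$. For $c\in[1/4,4]$, Lemma 13 therefore applies to $\mathsf N_i$, with $V$ replaced by $cV$.

For part 1, Lemma 13 applies to $\mathsf E_i$ as well. Take $c=1+C\varepsilon$ with $C$ large enough, and $\varepsilon_0$ small enough. The terms in $V$ then have the right sign, and for every $\mu$,

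$$\Psi_{\mathsf E_i}(\mu)\le\Psi_{\mathsf N_i}(\mu)+\frac{C\beta}{\varepsilon}\mu(\zeta_i^4). \tag{7}$$

Replace the $\mathsf E_i$ by the $\mathsf N_i$ one at a time. At step $i$, use (5) with $\mu$ equal to the posterior given the other $n-1$ observations. Since $W(\mu)\le4$ and $\mathbb E\,\mu(\zeta_i^4)=\pi(\zeta_i^4)$, summing over $i$ gives

$$\mathrm{Val}(\mathsf E)\le\mathrm{Val}(\mathsf N(c))+\frac{CK}{\varepsilon^2}\sum_i\pi(\zeta_i^4)\le\mathrm{Val}(\mathsf N(c))+C\varepsilon.$$

Part 1 now follows from (3).

For part 2, take $c=1-C\varepsilon$. Lemmas 13 and 14 give (7) with $\mathsf E_i$ and $\mathsf N_i$ interchanged, and the same replacement argument applies. □

### A.3 Proof of Theorem 7

Let $J_t=(1-t)J_0+tJ_1$ and $\Gamma^t_{\omega\omega'}=\theta(\omega)'J_t\theta(\omega')$. Under $N(0,J_t)$, the log-likelihood ratios of $\mathsf G(J_t)$ form a Gaussian vector $\xi$ with covariance $\Gamma^t$ and means $-\Gamma^t_{\omega\omega}/2$. Put $\mu_\omega=\pi_\omega e^{\xi_\omega}$. By homogeneity, $\mathrm{Val}(\mathsf G(J_t))=\mathbb E\,W(\mu)$.

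As a function of $\xi$, $W(\mu)$ is smooth, and its first two derivatives grow at most exponentially. The Gaussian interpolation formula therefore applies. The contribution of the means cancels the first-derivative terms produced by the chain rule, leaving

$$\frac d{dt}\mathrm{Val}(\mathsf G(J_t))=\frac12\sum_{\omega,\omega'}\theta(\omega)'(J_1-J_0)\theta(\omega')\ \mathbb E\big[\mu_\omega\mu_{\omega'}\partial^2_{\omega\omega'}W(\mu)\big].$$

By (4) and (6), for every real function $f$ on the states,

$$\sum_{\omega,\omega'}f(\omega)f(\omega')\mu_\omega\mu_{\omega'}\partial^2_{\omega\omega'}W(\mu)=(\beta-1)W(\mu)\operatorname{Var}_\lambda\langle f\rangle.$$

Diagonalize $J_1-J_0$ and apply this identity along each eigenvector. With $\nu_a=\langle\theta\rangle_a-\mathbb E_\lambda\langle\theta\rangle$, we obtain

$$\frac d{dt}\mathrm{Val}(\mathsf G(J_t))=\frac{\beta-1}{2}\,\mathbb E\Big[W(\mu)\sum_a\lambda_a\,\nu_a'(J_1-J_0)\nu_a\Big].$$

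Each $\nu_a$ is a difference of two convex combinations of the $\theta(\omega)$, so $\|\nu_a\|_1\le D_1$. Since $\mathbb E\,W(\mu)\le4$, the derivative is at least $-2\beta\kappa D_1^2$. Integrate over $t$ and apply (3). □

### A.4 Proofs of Theorems 1 and 2

The next lemma is standard; see [20, 21]. We include a proof by Maurey's sampling argument, as used in [21].

**Lemma 15.** *Let $\hat\Sigma$ be the sample second-moment matrix of $N$ independent copies of a vector $X$ with $\Sigma=\mathbb E[XX']\succeq I_p/(2H)$ and $\|\nu'X\|_{\psi_2}\le H\|\nu\|_2$ for all $\nu$. Fix $\varepsilon\in(0,1)$ and suppose $\log p=o(N)$. With probability tending to one,*

$$N|\nu'(\hat\Sigma-\Sigma)\nu|\le\varepsilon N\nu'\Sigma\nu+C\varepsilon^{-2}\log p\,\|\nu\|_1^2\qquad\text{for all }\nu.$$

*Proof.* For fixed $\nu$, Bernstein's inequality gives $|\nu'(\hat\Sigma-\Sigma)\nu|\le\varepsilon\nu'\Sigma\nu$ with probability at least $1-2e^{-c\varepsilon^2N}$. Let $s=\lfloor c\varepsilon^2N/(2\log 2p)\rfloor$, which is at least 2 for large $N$. By a union bound, with probability tending to one this holds for all averages of $s$ signed basis vectors, repetitions allowed.

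On this event let $T=\pm(\hat\Sigma-\Sigma)-\varepsilon\Sigma$, so that $|T_{jj}|\le C$. Given $\|\nu\|_1=1$, let $\tilde\nu$ be the average of $s$ independent vectors, each equal to $\operatorname{sign}(\nu_j)e_j$ with probability $|\nu_j|$. Then

$$0\ge\mathbb E[\tilde\nu'T\tilde\nu]=(1-1/s)\,\nu'T\nu+\frac1s\sum_j|\nu_j|T_{jj}.$$

Hence $\nu'T\nu\le C/s$. □

We will apply Theorem 7 to $k$-sparse vectors in a ball of radius $r$, with $\kappa=C\varepsilon^{-2}\log p$ from Lemma 15. Then $D_1^2\le8kr^2$, and Assumption 2 gives

$$K\kappa D_1^2/\varepsilon\to0. \tag{8}$$

For fixed $\nu$ with $\|\nu\|_2\le r$, put $\zeta_i=|X_i'\nu|+\|\nu\|_2$. The sub-Gaussian bound gives $\max_i\zeta_i\le Cr\sqrt{\log n}$ with probability at least $1-1/n$, and $\mathbb E\sum_i\zeta_i^4\le Cnr^4$. By Markov's inequality and Assumption 2,

$$\Pr\Big(\max_i\zeta_i\le\varepsilon^2/K,\ \ \sum_i\zeta_i^4\le\varepsilon^3/K\Big)\to1 \tag{9}$$

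uniformly over such $\nu$. The same holds with $\hat X$ in place of $X$.

*Proof of Theorem 1.* Fix a small $\varepsilon$ and a finitely supported prior $\pi$ on $\Theta(r)$. The law of $z_1,\dots,z_n$ does not depend on $\theta$, so we may condition on these variables.

Call $\theta$ good if $\nu=\theta-\theta_0$ satisfies the two inequalities in (9). By (9) and Markov's inequality, the good parameters have prior mass at least $1-\varepsilon$ with probability tending to one, uniformly in $\pi$. Work on this event and on the event of Lemma 15. Let $\pi'$ be $\pi$ conditioned on the good parameters. Passing between $\pi$ and $\pi'$ changes any Bayes risk by at most $\varepsilon$.

On the support of $\pi'$, Assumption 3 shows that $w_i$ given $z_i$ is regular, with signal $X_i'\nu$, size $\zeta_i$ and a constant function $B$. For these signals, $\mathsf N(c)$ is equivalent by sufficiency to $\mathsf G(cn\hat\Sigma)$. Apply part 1 of Theorem 6, and then Theorem 7 with Lemma 15 and (8). Under $\pi'$ this gives

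$$\begin{aligned}\mathrm{Bayes}(\text{data}\mid z_1,\dots,z_n)&\ge\mathrm{Bayes}\big(\mathsf G((1+C\varepsilon)n\hat\Sigma)\big)-C\varepsilon\\&\ge\mathrm{Bayes}\big(\mathsf G((1+C'\varepsilon)n\mathcal I)\big)-C'\varepsilon.\end{aligned}$$

Return to $\pi$ and average over the design. No constant or error term depends on $\pi$. Taking the supremum over $\pi$, applying the minimax theorem and rescaling $\varepsilon$ completes the proof. □

*Proof of Theorem 2.* In step 4 it suffices to search a fixed finite net of rules, so the choice can be made universally measurable.

Condition on the auxiliary sample and on $z_1,\dots,z_N$, and write $b_i=b(z_i)$. With probability tending to one, all of the following hold:

- the conclusions of Assumption 4;
- the conclusion of Lemma 15 for $\hat X$;
- $\theta_0\in\hat\Theta$, by (9);
- $\sum_ib_i^2\le\sqrt{\delta_n}$, by Markov's inequality.

*Removing the bias.* The $Y_i$ are independent, with means $\bar y_i=m_i(\theta_0)+b_i$ and second moments in $[1-\delta_n,\,1+\delta_n+\varepsilon^2/4]$. Their variances $\sigma_i^2$ are at least $1/2$ for small $\varepsilon$ and large $n$. Multiply the law of $Y_i$ by

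$$1-b_i(y-\bar y_i)/\sigma_i^2,$$

which is positive on $\mathcal Y$ for large $n$. The result is a probability law with mean $m_i(\theta_0)$ and second moment at most $1+\varepsilon$. Its $\chi^2$ divergence from the original law is at most $2b_i^2$.

By Pinsker's inequality, the two product laws are within $(\sum_ib_i^2)^{1/2}=o(1)$ in total variation. The modified law is one of those considered in step 4. Hence the conditional risk of $\hat a$ is at most the value of the game in step 4, plus $\varepsilon+o(1)$.

*Bounding the value.* By the minimax theorem, it suffices to bound the Bayes risk of any finitely supported prior on states $\omega=(\theta,\text{product law})$. By the definition of $\hat\Theta$, condition (2) holds with $\zeta_i=|m_i(\theta)|$. Part 2 of Theorem 6 bounds this Bayes risk by

$$\mathrm{Bayes}\Big(\mathsf G\big((1-C\varepsilon)\textstyle\sum_i\hat X_i\hat X_i'\big)\Big)+C\varepsilon.$$

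For large $n$, Lemma 15 and Assumption 4 give, for all $\nu$,

$$\sum_i(\hat X_i'\nu)^2\ge(1-3\varepsilon)n\,\nu'\mathcal I\nu-C\varepsilon^{-2}\log p\,\|\nu\|_1^2.$$

By Theorem 7 and (8), the Bayes risk is therefore at most $\mathrm{Bayes}(\mathsf G((1-C\varepsilon)n\mathcal I))+C\varepsilon$. Since $\hat\Theta\subseteq\Theta(2r)$, this is at most $R(\Theta(2r),(1-C\varepsilon)n\mathcal I)+C\varepsilon$. □

### A.5 Proof of Corollary 4

*Reduction to finitely many actions.* Fix an integer $j\ge2$. Given an estimate $\hat\theta$ of a $k$-sparse $\theta$ with $\|\theta\|_\infty\le H$, keep its $jk$ largest coordinates. Removing coordinates outside the support of $\theta$ does not increase the error. At least $(j-1)k$ retained coordinates lie outside that support. So the removed coordinates inside it have squared norm at most $\|\hat\theta-\theta\|_2^2/(j-1)$.

The error thus grows by a factor of at most $1+(j-1)^{-1/2}$. Clipping to $[-H,H]$ and rounding to $n^{-1}\mathbb Z$ adds at most $\sqrt{jk}/n=o(\rho_n)$. We may therefore use an action set with $K=O(k\log p)$ and an indicator loss. The same bound on $K$ holds for support recovery, so Assumption 2 is satisfied.

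The Gaussian risk decreases as $J$ increases in the positive semidefinite order. The constants $j$ and $\varepsilon$ are arbitrary, and $c\ne1$. By Theorems 1 and 2, it remains to prove the four claims for $Z=\theta+\sigma n^{-1/2}\xi$ with $\xi\sim N(0,I_p)$. They are classical [1, 7, 24], and we recall the arguments. Put $t=\rho_n/\sqrt k$.

*Estimation.* Soft thresholding at $t$ has error at most $\rho_n+O_P(\sqrt{k/n})$ on the support. Off the support, its expected squared error is $O(k/n)$. This proves the upper bound.

For the lower bound, form $k$ blocks of size $\lfloor p/k\rfloor$. In each block, independently, place one spike of height $t'=(1-\delta)t$ at a uniform location. A block estimate within $(1-\delta)t'$ of the truth has norm at most $2t'$ and is at least $\delta t'$ at the spike. It can therefore be this close for at most $4/\delta^2$ locations.

The most probable locations are those with the largest observations, and the spike is among the top $4/\delta^2$ with probability $o(1)$. By Markov's inequality, the squared error is at least $(1-\delta)^5\rho_n^2$ with probability tending to one. Take $\delta$ small.

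*Support recovery.* The maximum of $j$ standard normal variables is $\sqrt{2\log j}+O_P(1)$, and $\Pr(\|\xi\|_\infty>\sqrt{2\log p})\to0$. For $c>1$, thresholding $|Z|$ at $\sigma\sqrt{2\log p/n}$ therefore succeeds.

For $c<1$, take a uniform support of size $k$ with entries $ct_n$. The Bayes rule selects the $k$ largest observations. The smallest observation on the support is at most $\sigma n^{-1/2}(c\sqrt{2\log p}+O_P(1))$. With probability tending to one, some observation off the support is larger. □

### A.6 Proof of Proposition 5

Let $x$ be uniform on $\{-1,1\}^p$, and let $y=x'\theta+e$ with independent standard Cauchy noise $e$. Take $\theta_0=0$. With $t=x'\theta$ and $S(y)=2y/(1+y^2)$,

$$q_\theta-1=tS(y-t)+\frac{t^2}{1+(y-t)^2}.$$

Since $S$ is 2-Lipschitz, $|q_\theta-1-tS(y)|\le3t^2$. Also $\mathbb E[S(e)^2]=1/2$. So Assumptions 1 and 3 hold with $X=x/\sqrt2$, $\psi=\sqrt2S$ and $\mathcal I=I_p/2$.

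We test $\theta=0$ against the vectors with $k$ non-zero coordinates equal to $\alpha=\sqrt{\log p/(4n)}$, under zero–one loss. Under the null, $\mathbb E\cos y=e^{-1}$. Under each alternative,

$$\mathbb E\cos y=e^{-1}\cos^k\alpha\le e^{-1-k\alpha^2/2}.$$

Since $\sqrt n\,k\alpha^2\to\infty$, the sample mean of $\cos y$ gives a test whose two error probabilities vanish.

In $\mathsf G(nI_p)$, mix the alternatives uniformly. Let $T,T'$ be independent uniform supports. The likelihood ratio has second moment

$$\mathbb E\,e^{n\alpha^2|T\cap T'|}\le\Big(1+\frac kp\,p^{1/4}\Big)^k\le\exp(k^2p^{-3/4})\to1,$$

where the first step is Hoeffding's comparison of sampling without and with replacement. The mixture and the null therefore merge in total variation, and the Gaussian minimax risk tends to $1/2$. □

## B Omitted Proofs from Section 3

*Proof of Corollary 8.* The weight $|D|/\sigma$ is bounded above and below, which gives Assumption 1.

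For a $2k$-sparse $\nu$ with $\|\nu\|_2\le r$, put $\zeta=|\Lambda_0'\nu|+\|\nu\|_2$. Then $\sup_z\zeta\le(H\sqrt{2k}+1)r\to0$ and $\mathbb E\zeta^4\le Cr^4$. For small $\delta$, we have $|(\Lambda(z,g_0+\delta)-\Lambda_0)'\nu|\le H\|\delta\|\|\nu\|_2$. Taylor's theorem then gives, uniformly in $w$,

$$m(w,\theta_0+\nu,g_0+\delta)=m(w,\theta_0,g_0)+\partial_tM\,\Lambda_0'\nu+\nabla_\gamma m'\delta+O(\|\delta\|^2+\zeta^2). \tag{10}$$

*Assumption 3.* Multiply the conditional law of $w$ by $1+s\phi$, for a small $s=s(z)$. The conditional mean of $v$ becomes $g_s=g_0+s\,\mathbb E[(v-g_0)\phi\mid z]$. By (10), the conditional mean of $m(w,\theta_0+\nu,g_s)$ under the new law is

$$s\,\mathbb E[m\phi\mid z]+s\,h_0'\mathbb E[(v-g_0)\phi\mid z]+D\Lambda_0'\nu+O(s^2+\zeta^2)=s\sigma^2+D\Lambda_0'\nu+O(s^2+\zeta^2).$$

This is continuous in $s$. By the intermediate value theorem, it has a root within $C\zeta^2$ of $-D\Lambda_0'\nu/\sigma^2$. Choose the smallest such root, which is measurable in $z$. The resulting law satisfies (1) at $\theta_0+\nu$, and its density is $1+(X'\nu)\psi+O(\zeta^2)$.

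*Assumption 4.* Let $\nu=\theta_0-\tilde\theta$. Let $g_n=o(n^{-1/4})$ bound the errors of $\hat g,\hat h,\hat D$ with probability tending to one. Applying (10) at $-\nu$ gives

$$\begin{aligned}\hat\sigma\,\mathbb E[\hat Y\mid z]&=D\Lambda_0'\nu+(\hat h-h_0)'(\hat g-g_0)+O(g_n^2+\zeta^2)\\&=\hat\sigma\hat X'\nu+O(g_n^2+\zeta^2).\end{aligned}$$

Thus $n\mathbb E[b^2]\le Cn(g_n^4+r^4)\to0$, which is item 2. Item 3 holds because $\hat Y-\psi\to0$ uniformly. Item 4 follows from the uniform bound $|\xi'(\hat X-X)|\le o(1)\,(|\xi'\Lambda_0|+\|\xi\|_2)$ for $\xi\in\mathbb R^p$. □

## C Omitted Proofs from Section 4

In each model, Assumption 1 and items 3 and 4 of Assumption 4 follow as in Appendix B. It remains to construct the submodel and to bound the bias. Below, $t=\Lambda_0'\nu$, where $\nu=\theta-\theta_0$ for the submodel and $\nu=\theta_0-\tilde\theta$ for the bias. As before, $g_n=o(n^{-1/4})$ bounds the errors of the accurate estimates.

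*Proof of Corollary 9.* Put

$$\phi=\mu_0+\frac d{e_0}(\rho_0-\mu_0),\qquad \psi=-\frac\phi\sigma,\qquad X=\frac{Dx}\sigma.$$

Multiply the law of $u$ given $x$ by $1+s\mu_0$, and the law of $y$ given $u$ by $1+s(\rho_0-\mu_0)/e_0$. Keep $e_0$ unchanged, and keep $d$ independent of $y$ given $u$. The observed data then have density $1+s\phi+O(s^2)$.

Under this law, the conditional mean of $\rho(y,x'\theta_0+t)$ given $x$ is $s\sigma^2+Dt+O(s^2+t^2)$. It has a root $s=-Dt/\sigma^2+O(t^2)$, which gives Assumption 3.

For Assumption 4, take

$$\hat X=\frac{\hat Dx}{\hat\sigma},\qquad \hat Y=-\frac1{\hat\sigma}\Big[\hat\mu+\frac d{\hat e}\big(\rho(y,x'\tilde\theta)-\hat\mu\big)\Big].$$

Let $\tilde\mu=\mathbb E[\rho(y,x'\tilde\theta)\mid u]=\mu_0+O(|t|)$. Then

$$-\hat\sigma\,\mathbb E[\hat Y\mid x]=\mathbb E\big[\tilde\mu+(e_0/\hat e-1)(\tilde\mu-\hat\mu)\mid x\big]=-Dt+O(g_n^2+t^2).$$

Hence $b=O(g_n^2+t^2)$. □

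*Proof of Corollary 10.* Apply Corollary 8 with moment $\mathcal L(\Lambda'\theta)-y$ and $\Lambda(z,\gamma)=(x,\gamma)$. Conditional independence gives $\sigma^2=D+h_0^2g_0(1-g_0)$. This yields the stated information matrix and a uniformly consistent plug-in estimate $\hat\sigma$.

To preserve conditional independence along the submodel, replace $1+s\phi$ by

$$\big(1+s\,m(w,\theta_0,g_0)\big)\big(1+s\,h_0(v-g_0)\big).$$

This density gives $y$ and $v$ the same conditional marginals as $1+s\phi$, so the moment restrictions still hold. The two densities differ by $O(s^2)$. □

*Proof of Corollary 11.* Put $X=\sqrt\iota\,\Lambda_0$ and $\psi=A\,(y-G(t_0))$. The definitions give

$$\mathbb E[\psi^2\mid u]=1,\qquad \mathbb E[AG'(t_0)\mid u]=0,\qquad \mathbb E[AG'(t_0)\tau\mid u]=\sqrt\iota. \tag{11}$$

Define

$$q_\theta=1+\frac{G(t_0+(\tau-\bar\tau)t)-G(t_0)}{s^2}\,\big(y-G(t_0)\big),$$

which is positive for large $n$. Under this density, $\mathbb E[y\mid\tau,u]=G(\tau\Lambda_0'\theta+f_0-\bar\tau t)$. The model therefore holds at $\theta$ with nuisance function $f_0-\bar\tau t$. Moreover $q_\theta=1+(X'\nu)\psi+O(t^2)$, which gives Assumption 3.

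Finally, take $\hat X=\sqrt{\hat\iota}\,\Lambda_0$ and $\hat Y=\hat A\,\big(y-G(\tau\Lambda_0'\tilde\theta+\hat f)\big)$. Taylor's theorem and (11) give

$$\mathbb E[\hat Y\mid u]=\mathbb E\big[\hat AG'(t_0)(\tau t+f_0-\hat f)\mid u\big]+O(g_n^2+t^2)=\hat X'\nu+O(g_n^2+t^2).$$

Hence $n\mathbb E[b^2]\le Cn(g_n^4+r^4)\to0$. □
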